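# A Short Convergence Proof for the Primal-Dual Risk Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Kouri and Surowiec minimizes $g+\Phi\circ G$, where $\Phi$ is a finite, convex, monotonic and positively homogeneous functional on $L^2$. We give short, self-contained proofs of its three convergence theorems. The central one states that the multipliers converge weakly to a dual solution if the penalty parameters stay away from zero, the subproblems satisfy a minimax identity, and the tolerances are summable. We prove it by exhibiting one nonincreasing sequence of numbers, and square-summable tolerances suffice. The other two theorems, on approximate minimizers and approximate stationary points, follow under their original hypotheses from the same lemma. We do not use maximal monotone operators, the convergence theorem for the proximal point algorithm, or the theory of epi-regularization.

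**Keywords** Risk-Averse Optimization, Method of Multipliers, Fejér Monotonicity, Weak Convergence

**Mathematics Subject Classification (2010)** 49M29, 65K10, 90C15

## 1 Introduction.

Many models of risk-averse decision making take the form

$$\min_{x\in\mathcal X_{\rm ad}}\ \{J(x):=g(x)+\Phi(G(x))\},\tag{P}$$

with a deterministic cost $g$, a random cost $G$, and a nonsmooth functional $\Phi$. Kouri and Surowiec [8] solve (P) by a method of multipliers and prove three convergence theorems. These concern accumulation points of approximate minimizers, weak convergence of the multipliers, and accumulation points of approximate stationary points. Since [8] does not single out one of them, we prove all three, with the same numbering.

The multiplier theorem has the longest proof, which follows Rockafellar [12]. It shows that the augmented Lagrangian is concave and differentiable in the multiplier and that the subdifferential associated with the dual problem is maximal monotone. It then optimizes over an auxiliary variable to bound the distance from each multiplier to an exact proximal point, and finally invokes the convergence theorem for the inexact proximal point algorithm [13]. The same reduction is used in recent work such as [1]. The other two theorems rely on results about epi-regularized risk measures [7].

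We bypass all of these steps by bounding one number, the computed value of the augmented Lagrangian, from both sides. The lower bound holds because the multiplier update is a projection. The upper bound is the hypothesis of the theorem. Comparing the two produces a nonincreasing sequence, and weak convergence follows in a few lines.

The ingredients are classical. Three-point inequalities are standard for proximal methods [4,6], the monotonicity we use is of quasi-Fejér type [5], and uniqueness of the weak limit is Opial's argument [11]. For finite-dimensional convex programs, Liu, Liu and Ma [10, Lem. 3.3] and Xu [15, Th. 3] derive closely related one-step inequalities with additive errors. They use them to study dual values and convergence rates. An inexact Bregman variant for the conditional value-at-risk on a finite sample space is analyzed in [3].

The closest result is due to Antil, Kouri, Ridzal and Surowiec [2, Th. 5.5], who treat a safeguarded extension of the algorithm with additional constraints. Under a minimax identity and a boundedness assumption, they obtain weak dual convergence when the penalty-weighted errors are summable. This corresponds to our square-summability condition, for which we therefore claim no priority. We have not seen the proofs of the inexact convergence results in [2,3] and cannot exclude an overlap with ours. Our step-by-step comparison is with [8].

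Section 2 fixes the assumptions, and Section 3 contains the algorithm and our only lemma. The three theorems are proved in Section 4. Section 5 shows that square summability cannot be relaxed, and Section 6 concludes.

## 2 Problem Setting and Assumptions.

Let $\mathcal Y:=L^2(\Omega,\mathcal F,\mathbb P)$ for a probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\|\cdot\|$ be its norm. We write $\rightharpoonup$ for weak convergence. A weak accumulation point is the weak limit of a subsequence. A map $F$ is completely continuous if $x_k\rightharpoonup x$ implies $F(x_k)\to F(x)$ in norm. The following are Assumptions 1–3 of [8].

**Assumption 1** *$\mathcal X_{\rm ad}$ is a nonempty, closed, convex subset of a reflexive Banach space $\mathcal X$.*

**Assumption 2** *$g:\mathcal X\to\mathbb R$ is weakly lower semicontinuous and $G:\mathcal X\to\mathcal Y$ is completely continuous.*

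**Assumption 3** *$\Phi:\mathcal Y\to\mathbb R$ is convex, positively homogeneous, and monotonic for the almost sure ordering.*

The fourth assumption of [8] ensures that (P) has a solution. We do not need it.

The algorithm is defined through the standard dual representation of $\Phi$ [14, Th. 6.5, Prop. 6.6]. Under Assumption 3, the set $\mathfrak A:=\partial\Phi(0)$ is nonempty, closed, convex and bounded, its elements are nonnegative almost surely, and

$$\Phi(Y)=\sup_{\theta\in\mathfrak A}\mathbb E[\theta Y]\qquad\forall\,Y\in\mathcal Y.\tag{1}$$

Fix $K>0$ with $\|\theta\|\le K$ for all $\theta\in\mathfrak A$. Then $\Phi$ is $K$-Lipschitz, and $\mathfrak A$ is weakly compact and weakly sequentially compact.

With $\ell(x,\theta):=g(x)+\mathbb E[\theta G(x)]$, we have $J(x)=\sup_{\theta\in\mathfrak A}\ell(x,\theta)$. The dual problem is

$$\max_{\theta\in\mathfrak A}v(\theta),\qquad v(\theta):=\inf_{x\in\mathcal X_{\rm ad}}\ell(x,\theta)\in[-\infty,\infty).\tag{D}$$

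As an infimum of continuous affine functions, $v$ is weakly upper semicontinuous.

## 3 The Algorithm and a Three-Point Inequality.

Let $\mathbf P_{\mathfrak A}$ be the projection onto $\mathfrak A$. For $\lambda\in\mathcal Y$ and $r>0$, define

$$L(x,\lambda,r):=\sup_{\theta\in\mathfrak A}\Big\{\ell(x,\theta)-\frac1{2r}\|\theta-\lambda\|^2\Big\},\qquad \Lambda(x,\lambda,r):=\mathbf P_{\mathfrak A}(\lambda+rG(x)).\tag{2}$$

**Algorithm 1** (Kouri and Surowiec [8]). Start from $\lambda_0\in\mathfrak A$ and $r_0>0$. For $k=0,1,2,\dots$:

1. Find an approximate solution $x_{k+1}\in\mathcal X_{\rm ad}$ of $\min_{x\in\mathcal X_{\rm ad}}L(x,\lambda_k,r_k)$.
2. Set $\lambda_{k+1}=\Lambda(x_{k+1},\lambda_k,r_k)$.
3. Choose $r_{k+1}>0$.

Every $\lambda_k$ lies in $\mathfrak A$. Each theorem below specifies the accuracy required in step 1.

**Lemma 1** *Let Assumption 3 hold. Let $x\in\mathcal X$, $\lambda\in\mathfrak A$, $r>0$ and $\Lambda=\Lambda(x,\lambda,r)$. Then the supremum in (2) is attained at $\Lambda$, and*

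$$2r\,\ell(x,\theta)-\|\theta-\lambda\|^2+\|\theta-\Lambda\|^2\le 2r\,L(x,\lambda,r)\qquad\forall\,\theta\in\mathfrak A.\tag{3}$$

*Moreover,*

$$J(x)-\frac{K^2}{r}\le L(x,\lambda,r)\le\ell(x,\Lambda)\le J(x).\tag{4}$$

*Proof* Put $w=\lambda+rG(x)$. Completing the square gives

$$2r\,\ell(x,\theta)-\|\theta-\lambda\|^2=c-\|\theta-w\|^2,$$

where $c$ does not depend on $\theta$. The maximum over $\mathfrak A$ is therefore attained at $\Lambda=\mathbf P_{\mathfrak A}(w)$. The projection satisfies $\mathbb E[(w-\Lambda)(\theta-\Lambda)]\le0$, so $\|\theta-w\|^2\ge\|\theta-\Lambda\|^2+\|\Lambda-w\|^2$. This is (3).

Since $\theta,\lambda\ge0$ almost surely, $\|\theta-\lambda\|^2\le\|\theta\|^2+\|\lambda\|^2\le2K^2$. This gives the first inequality in (4). The other two hold because the supremum is attained at $\Lambda\in\mathfrak A$. □

## 4 Convergence Analysis.

The first theorem is immediate from (4). The deduction is that of [8], where the bounds on $L$ are imported from [7].

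**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $r_k\to r^\star\in(0,\infty]$, that $0\le\epsilon_k\to\epsilon^\star$, and that*

$$L(x_{k+1},\lambda_k,r_k)\le\inf_{x\in\mathcal X_{\rm ad}}L(x,\lambda_k,r_k)+\epsilon_k\qquad\forall\,k.$$

*Then every weak accumulation point $x^\star$ of $\{x_k\}$ lies in $\mathcal X_{\rm ad}$ and satisfies*

$$J(x^\star)\le\inf_{x\in\mathcal X_{\rm ad}}J(x)+\frac{K^2}{r^\star}+\epsilon^\star.$$

*Proof* By (4), $J(x_{k+1})\le\inf_{\mathcal X_{\rm ad}}J+K^2/r_k+\epsilon_k$. The set $\mathcal X_{\rm ad}$ is weakly closed, and $J$ is weakly sequentially lower semicontinuous by Assumption 2 and the continuity of $\Phi$. Now pass to the limit along a subsequence that converges weakly to $x^\star$. □

We turn to the multipliers.

**Theorem 2** *Let Assumption 3 hold. Suppose that $r_k\ge r>0$, that $\sum_k\epsilon_k^2<\infty$, and that for every $k$*

$$L(x_{k+1},\lambda_k,r_k)\le\inf_{x\in\mathcal X_{\rm ad}}L(x,\lambda_k,r_k)+\frac{\epsilon_k^2}{2r_k},\tag{5}$$

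$$\inf_{x\in\mathcal X_{\rm ad}}L(x,\lambda_k,r_k)=\sup_{\theta\in\mathfrak A}\Big\{v(\theta)-\frac1{2r_k}\|\theta-\lambda_k\|^2\Big\}.\tag{6}$$

*Then $\{\lambda_k\}$ converges weakly to a solution of* (D).

*Proof* By weak upper semicontinuity and weak compactness, $v$ attains its maximum $d$ over $\mathfrak A$, and the supremum in (6) is attained at some $p_k\in\mathfrak A$. By (5) and (6), $v(p_k)$ is finite, and hence so is $d$.

Bound $2r_kL(x_{k+1},\lambda_k,r_k)$ from below by (3), using $v(\theta)\le\ell(x_{k+1},\theta)$, and from above by (5) and (6). For all $\theta\in\mathfrak A$, this gives

$$2r_kv(\theta)-\|\theta-\lambda_k\|^2+\|\theta-\lambda_{k+1}\|^2\ \le\ 2r_kv(p_k)-\|p_k-\lambda_k\|^2+\epsilon_k^2.\tag{7}$$

Let $\theta$ solve (D), and put $a_k:=\|\theta-\lambda_k\|^2+\sum_{j\ge k}\epsilon_j^2$. Then (7) reads

$$a_k-a_{k+1}\ \ge\ 2r_k\,(d-v(p_k))+\|p_k-\lambda_k\|^2\ \ge\ 0.$$

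Thus $\{a_k\}$ is nonincreasing and nonnegative, so it converges. Consequently $\|\theta-\lambda_k\|$ converges for every solution $\theta$ of (D). Since $r_k\ge r$, we also obtain $v(p_k)\to d$ and $\|p_k-\lambda_k\|\to0$. Every weak accumulation point of $\{\lambda_k\}$ is therefore one of $\{p_k\}$, and it solves (D) by upper semicontinuity.

If $\mu$ and $\nu$ are two such points, then

$$2\,\mathbb E[(\mu-\nu)\lambda_k]=\|\nu-\lambda_k\|^2-\|\mu-\lambda_k\|^2+\|\mu\|^2-\|\nu\|^2$$

converges. Evaluating the limit along the two subsequences gives $\mathbb E[(\mu-\nu)\mu]=\mathbb E[(\mu-\nu)\nu]$, so $\mu=\nu$. A bounded sequence in $\mathcal Y$ with only one weak accumulation point converges weakly to it. □

*Remark 1* This contains [8, Th. 2]. That theorem assumes $\sum_k\epsilon_k<\infty$ with $\epsilon_k\ge0$, which implies $\sum_k\epsilon_k^2<\infty$. It also assumes the minimax identity (6) with every $\eta\in\mathcal Y$ in place of $\lambda_k$.

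The computation in [8] leads to the estimate $\|\lambda_{k+1}-p_k\|\le\epsilon_k$, which is then passed to [13, Th. 1]. That estimate is the special case $\theta=p_k$ of (7). Choosing a dual solution for $\theta$ instead makes both the estimate and the cited theorem unnecessary.

For the last result, let $g$ and $G$ be Fréchet differentiable on an open set containing $\mathcal X_{\rm ad}$. As in [8], a point $x\in\mathcal X_{\rm ad}$ is *$\epsilon$-stationary for $L(\cdot,\lambda,r)$* if

$$g'(x)(y-x)+\mathbb E[\theta\,G'(x)(y-x)]\ge-\epsilon\|y-x\|_{\mathcal X}\qquad\forall\,y\in\mathcal X_{\rm ad}\tag{8}$$

holds with $\theta=\Lambda(x,\lambda,r)$. It is *stationary for* (P) if (8) holds with $\epsilon=0$ and some $\theta\in\partial\Phi(G(x))$.

*Remark 2* For $\theta=\Lambda(x,\lambda,r)$, the left side of (8) equals $L_x'(x,\lambda,r)(y-x)$. To see this, write $L=g+\psi\circ G$, where $\psi(Y)=\max_{\theta\in\mathfrak A}\{\mathbb E[\theta Y]-\frac1{2r}\|\theta-\lambda\|^2\}$ has the maximizer $\theta_Y=\mathbf P_{\mathfrak A}(\lambda+rY)$. Inserting each maximizer into the other problem gives

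$$\mathbb E[\theta_YH]\le\psi(Y+H)-\psi(Y)\le\mathbb E[\theta_{Y+H}H].$$

Since $\|\theta_{Y+H}-\theta_Y\|\le r\|H\|$, the Fréchet gradient of $\psi$ at $Y$ is $\theta_Y$, and the chain rule applies.

**Theorem 3** *Let Assumptions 1–3 hold. Suppose that $g=g_1+g_2$, where $g_1$, $g_2$ and $G$ are Fréchet differentiable, $g_1$ is convex, and $g_2'$ and $G'$ are completely continuous for the operator norms. Let $x_{k+1}$ be $\epsilon_k$-stationary for $L(\cdot,\lambda_k,r_k)$, with $\epsilon_k\to0$ and $r_k\to\infty$. Then every weak accumulation point $x^\star$ of $\{x_k\}$ is stationary for* (P).

*Proof* All limits in $k$ are taken along a subsequence on which $x_k\rightharpoonup x^\star\in\mathcal X_{\rm ad}$ and $\lambda_k\rightharpoonup\lambda^\star\in\mathfrak A$. By (4),

$$\Phi(G(x_k))-K^2/r_{k-1}\le\mathbb E[\lambda_kG(x_k)].$$

Since $G(x_k)\to G(x^\star)$, we get $\Phi(G(x^\star))\le\mathbb E[\lambda^\star G(x^\star)]$. Together with (1), this shows that $\lambda^\star\in\partial\Phi(G(x^\star))$.

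Next, put $h_k=x_k-x^\star$, which is bounded. As $t\downarrow0$, we have $G(x^\star+th_k)-G(x^\star)=tG'(x^\star)h_k+o(t)$ uniformly in $k$. For fixed $t$, the left side tends to zero with $k$ by complete continuity. Hence $\limsup_k\|G'(x^\star)h_k\|\le o(t)/t$, and so $G'(x^\star)h_k\to0$. Because $G'(x_k)\to G'(x^\star)$, it follows that

$$G'(x_k)(y-x_k)\to G'(x^\star)(y-x^\star)\quad\text{in norm, for every }y\in\mathcal X_{\rm ad}.$$

By (8) and the convexity of $g_1$,

$$g_1(y)-g_1(x_k)+g_2'(x_k)(y-x_k)+\mathbb E[\lambda_kG'(x_k)(y-x_k)]\ge-\epsilon_{k-1}\|y-x_k\|_{\mathcal X}.$$

Convexity also gives $\liminf_k g_1(x_k)\ge g_1(x^\star)$. In the limit, therefore,

$$g_1(y)-g_1(x^\star)+g_2'(x^\star)(y-x^\star)+\mathbb E[\lambda^\star G'(x^\star)(y-x^\star)]\ge0\qquad\forall\,y\in\mathcal X_{\rm ad}.$$

Replace $y$ by $x^\star+t(y-x^\star)$, divide by $t$, and let $t\downarrow0$. This yields (8) at $x^\star$ with $\theta=\lambda^\star$ and $\epsilon=0$. □

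*Remark 3* In [8, Th. 3], $g_1'$ is also assumed to be weak-to-weak\* sequentially continuous. Working with the values of $g_1$, a familiar device in convex analysis, removes this hypothesis. The second paragraph of the proof is the classical argument that the derivative of a completely continuous map is compact [9]. The limit passage in [8] uses this fact implicitly.

## 5 An Example with the Positive Part Function.

For any sequence with $\sum_k\epsilon_k^2=\infty$, the conclusion of Theorem 2 can fail. Let $\Omega$ be a single point, so that $\mathcal Y=\mathbb R$, and take

$$\mathcal X_{\rm ad}=\mathbb R,\qquad g(x)=|x|,\qquad G(x)=x,\qquad\Phi(Y)=\max\{Y,0\},\qquad r_k=1.$$

Then $\mathfrak A=[0,1]$ and $\ell(x,\theta)=|x|+\theta x\ge0$ for $\theta\in\mathfrak A$, with equality at $x=0$. Hence $v=0$ on $\mathfrak A$, and both sides of (6) vanish.

By (4), $L(x,\lambda_k,1)\le J(x)\le2|x|$. Both choices $x_{k+1}=\pm\epsilon_k^2/4$ therefore satisfy (5), and they give

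$$\lambda_{k+1}=\mathbf P_{[0,1]}(\lambda_k\pm\epsilon_k^2/4).$$

Use the plus sign until the multiplier reaches $1$, then the minus sign until it reaches $0$, and repeat. Each phase ends because $\sum_k\epsilon_k^2=\infty$. Thus $\{\lambda_k\}$ does not converge.

## 6 Conclusions and Outlook.

The three convergence theorems of [8] follow from Lemma 1 and elementary weak compactness arguments. For the multipliers, the entire estimate is (7). It uses no topology on $\mathcal X_{\rm ad}$ and no regularity of $g$ or $G$, since these enter only through the hypotheses (5) and (6).

Boundedness of $\mathfrak A$ is used in (4) and for weak compactness. An extension to functionals $\Phi$ that may take the value $+\infty$ would need a substitute in both places.

## References

1. R. Andrews, J. Carpentier, and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428, 2025.
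2. H. Antil, D. P. Kouri, D. Ridzal, and T. M. Surowiec, *RALES: A risk-averse augmented Lagrangian equality-constrained SQP method*, arXiv:2611.13201, 2026.
3. W. Asness, B. Keith, B. Lazarov, A. Malandii, and S. Uryasev, *Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk*, arXiv:2606.11515, 2026.
4. G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.
5. P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 115–152.
6. O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.
7. D. P. Kouri and T. M. Surowiec, *Epi-regularization of risk measures*, Math. Oper. Res., 45 (2020), pp. 774–795.
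8. D. P. Kouri and T. M. Surowiec, *A primal-dual algorithm for risk minimization*, Math. Program., 193 (2022), pp. 337–363. Numbering follows the manuscript version.
9. M. A. Krasnosel'skii, *Topological Methods in the Theory of Nonlinear Integral Equations*, Pergamon Press, 1964.
10. Y.-F. Liu, X. Liu, and S. Ma, *On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming*, arXiv:1603.05738, 2016.
11. Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.
12. R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.
13. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.
14. A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, second ed., SIAM, Philadelphia, 2014.
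15. Y. Xu, *Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming*, arXiv:1711.05812, 2017.
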